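# Linear Speedup and the Price of Hidden Actions in Top-$K$ Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $M$ players, each choosing one of $A$ actions, must find the $K$ joint arms of highest mean without exchanging messages. Xu, Nguyen and Chang give a stopping time of order $H_1\log(A^M/\delta)$, where $H_1$ is the sum of inverse squared gaps. They conclude that private rewards bring no speedup, and that hiding the actions as well costs a factor of $4$. We show that such a team can be about $M$ times faster than a single learner. Let $T^\star\in[2H_1,4H_1]$ be the optimal coefficient of $\log(1/\delta)$ in the expected stopping time of one learner. With private rewards and observed actions, the optimal coefficient is $T^\star/M$, which settles their open problem. With private rewards and hidden actions, it is $(1+O(\log M/M))\,T^\star/M$ on every instance. When $A$ does not divide $K$, we determine it exactly, as a max–min over allocations and coalitions of players. For $K=1$, hiding the actions is free on every instance if and only if $(M-1)\sqrt{A-1}\ge M$. The algorithms are deterministic and allow subgaussian noise. The lower bounds are for Gaussian noise.

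## 1 Introduction

Fixed-confidence identification asks for the best arms of a bandit, with error probability at most $\delta$, in as few rounds as possible. Elimination methods go back to [2], and accept–reject rules for several arms to [3]. Following Chernoff [4], the works [5, 6] found the exact coefficient of $\log(1/\delta)$ for a single learner.

Now suppose that several sites each control one component of a joint intervention, and that each measures the outcome independently. Every round produces $M$ samples, but no site sees more than one. The question is how much of this evidence the team can use. Xu, Nguyen and Chang [1] pose it in the three information structures of [8]: shared rewards with hidden actions (Problem A), private rewards with observed actions (Problem B), and private rewards with hidden actions (Problem C).

Their main theorem [1, Theorem 14] states that, with high probability,
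$$\tau\le 2\rho^2H_1\log\big(c\pi^2A^M\tau^2/(3\delta)\big),$$
with $(c,\rho)=(1,1),(M,1),(M,2)$ in the three problems. They ask whether Problem B admits the $M$-fold speedup of a learner who pools all samples. They also ask whether uniform exploration can be beaten in Problem C. Signaling through actions is well understood for regret [9, 11], but in Problem C a signal is visible only through noisy rewards with unknown means. Sending it reliably takes order $\log(1/\delta)$ rounds, as does identification itself. Appendix A discusses earlier work further.

**Our Contributions.** We answer both questions affirmatively in the fixed-confidence setting, and obtain linear speedup even in Problem C. The table lists coefficients of $\log(1/\delta)$; ours refer to the expected stopping time. The constant $T_{\mathrm C}$ is defined in (4).

| Setting | Stated in [1] | Upper bound here | Lower bound here |
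|---|---|---|---|
| Problem B | $2H_1$ | $T^\star/M$ | $T^\star/M$ |
| Problem C, any $K$ | $8H_1$ | $T^\star/\max\{1,\,M-10\log_2M-15\}$ | $T^\star/M$ |
| Problem C, $A\nmid K$ | $8H_1$ | $T_{\mathrm C}$ | $T_{\mathrm C}$ |

The last two rows are the main results. We also prove high-probability bounds at every $\delta$ (Theorems 3 and 7). Our upper bounds refute the lower bound stated in [1] for Problems B and C, and Remark 13 explains why it fails.

## 2 Preliminaries

**Multi-player joint-action bandits.** Let $M,A\ge2$, $\mathcal A=[A]^M$, $N=A^M$ and $1\le K<N$. For $a\in\mathcal A$ and $F\subseteq[M]$, write $a_F$ for the components of the players in $F$. An *instance* is a vector $\mu\in\mathbb R^{\mathcal A}$ whose sorted entries satisfy $\Delta_{\min}:=\mu_{(K)}-\mu_{(K+1)}>0$. Its top-$K$ set is $S^\star=S^\star(\mu)$. An *alternative* to $\mu$ is an instance with a different top-$K$ set.

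**Gaps and complexity.** Put $\Delta_a=\mu_a-\mu_{(K+1)}$ for $a\in S^\star$ and $\Delta_a=\mu_{(K)}-\mu_a$ otherwise. Let $H_1=\sum_a\Delta_a^{-2}$. For weights $w\ge0$, with $0/0=0$, define
$$\Gamma(w,\mu)=\min_{p\in S^\star,\ q\notin S^\star}\frac{w_pw_q}{2(w_p+w_q)}(\mu_p-\mu_q)^2,\qquad \frac1{T^\star(\mu)}=\max_w\Gamma(w,\mu).$$
Maxima over $w$ always range over *allocations*, that is, probability vectors on $\mathcal A$. By Cauchy–Schwarz,
$$\tfrac12w_p(\mu_p-u)^2+\tfrac12w_q(\mu_q-v)^2\ge\Gamma(w,\mu)\qquad(p\in S^\star,\ q\notin S^\star,\ u\le v).\tag{1}$$
Equality holds for a minimizing pair when $u=v$ is its weighted mean. Hence $\Gamma(w,\mu)$ is the infimum of $\frac12\sum_aw_a(\mu_a-\lambda_a)^2$ over alternatives $\lambda$.

We have $2H_1\le T^\star\le4H_1$. The first inequality follows from $\Gamma\le w_a\Delta_a^2/2$ for all $a$, and the second from taking $w_a\propto\Delta_a^{-2}$.

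**Influence and coalitions.** A *$j$-edge* is a pair of arms that differ only in coordinate $j$. A *$j$-line* is a set of $A$ arms that agree outside coordinate $j$. Player $j$ *owns* these edges and lines. Its *influence* $d_j$ is the largest difference of means along a $j$-edge.

Player $j$ is *pivotal* if some $j$-edge has exactly one end in $S^\star$. Otherwise $S^\star$ is a union of $j$-lines. So some player is always pivotal, and **all players are pivotal whenever $A\nmid K$**.

For $F\subseteq[M]$, let
$$V_F(w,\mu)=\min_{f:[A]^F\to\mathbb R}\ \frac12\sum_aw_a\big(\mu_a-f(a_F)\big)^2.\tag{2}$$
For an allocation $w$, this is half the expected conditional variance of $\mu_a$ given $a_F$, when $a\sim w$. Keeping two terms of the sum shows that, for a $j$-edge $\{p,q\}$ with $j\notin F$,
$$V_F(w,\mu)\ge\frac{w_pw_q}{2(w_p+w_q)}(\mu_p-\mu_q)^2.\tag{3}$$
In particular, $V_F\ge\Gamma$ if $F$ omits a pivotal player. The quantity that governs Problem C is
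$$\frac1{T_{\mathrm C}(\mu)}=\max_w\Psi(w,\mu),\qquad \Psi=\min\Big\{M\,\Gamma,\ \min_{\emptyset\ne F\subsetneq[M]}|F|\,V_F\Big\}.\tag{4}$$
We allow $T_{\mathrm C}=\infty$. Clearly $T_{\mathrm C}\ge T^\star/M$, and $T_{\mathrm C}\le T^\star$ if all players are pivotal.

The functions $\Gamma$ and $V_F$ are continuous, nondecreasing, homogeneous and superadditive in $w$. Their square roots are weighted distances from $\mu$ to sets that depend only on $S^\star$ or $F$. They are therefore continuous in $\mu$, uniformly over allocations.

**Lemma 1.** *If a set $G$ of $g$ players contains a pivotal player, then $\max_{j\in G}d_j^2\ge A^g/(g^2H_1)$.*

**Concentration.** A *slot* is a prescheduled interval of rounds in which every player holds an action chosen at its start. If a slot lasts $r$ rounds and $\xi^i$ is the average noise of player $i$ in it, its *energy* is $\frac r2\sum_i(\xi^i)^2$. Subgaussianity gives $\mathbb P(|\xi^i|>x)\le2e^{-rx^2/2}$.

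**Lemma 2.** *In Problems B and C, for any $h>1$, the total energy of $J$ slots is at least $x$ with probability at most $h^{MJ/2}e^{-(1-1/h)x}$.*

All remaining proofs are in Appendix B.

## 3 Problem Setting

**Reward and information models.** When $a$ is played, player $i$ observes $\mu_a$ plus fresh $1$-subgaussian noise. In Problems B and C the noise is independent across players. In Problem B the players also observe $a$. In Problem C each sees only its own actions and rewards. Strategies may be agreed in advance.

**Learning objective.** Player $i$ commits to a set $\widehat S_i$ at a stopping time $\tau_i$ of its own observations, and $\tau=\max_i\tau_i$. As in [1, Remark 12], a player keeps acting after it commits. An algorithm is *$\delta$-correct* if, on every instance, the probability that any player commits to a wrong set is at most $\delta$. A family of $\delta$-correct algorithms *attains $T$ at $\mu$* if
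$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\le T.$$

**Single-agent baseline.** In Problem A the team is equivalent to one learner, whose optimal Gaussian coefficient is $T^\star$ [5, 6]. We therefore treat only Problems B and C.

**The Guess-and-Audit template.** The team first guesses the whole instance cheaply. Each player then checks its rewards against the guess. A cheap guess cannot be common to all players with probability $1-\delta$, so the audit must remain valid when their guesses differ.

Fix an integer $h\ge2$ and put $\varepsilon=1/h$. Let $\Pi$ be the set of instances with entries in $\varepsilon\mathbb Z\cap[-h,h]$. We call its elements *plans*. Each plan $m$ is given an allocation $w^m$ with positive rational entries, specified later.

Choose a finite set $\Omega$ whose uniform measure carries the following mutually independent variables:

- an arm $X^m\sim w^m$ for each $m\in\Pi$;
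- a uniform arm $X^0$;
- a set $R\subseteq\mathcal A$ that contains each arm independently with probability $1/(8M^4)$.

A product set will do, because all these probabilities are rational. A *sweep* consists of one slot for each $\omega\in\Omega$, in a fixed order and of equal lengths. Thus $\Omega$ is enumerated, and the algorithms use no randomness.

Plan $m$ predicts the mean $x^m(\omega)=m_{X^m(\omega)}$ in slot $\omega$. Let $y^i(\omega)$ be the average reward of player $i$ in that slot, and put
$$\|f\|^2=\frac1{2|\Omega|}\sum_\omega f(\omega)^2.$$
A player $i$ with plan $m(i)$ *passes* a sweep if $\|y^i-x^{m(i)}\|\le\varepsilon$. Every player starts out *trusting*, and loses trust permanently at the end of the first sweep it fails.

Let $L=\log(2/\delta)$. Take the largest $h\ge2$ with $h+|\Pi|+|\Omega|\le L^{1/8}$. If there is none, run only step 3 below. Note that $h\to\infty$ as $\delta\to0$. Put
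$$r=\lceil\sqrt L\rceil,\qquad L'=\frac{L+Mh\sqrt L\log h}{1-1/h}=(1+o(1))L.$$
An *audit rule* specifies the allocations $w^m$, rates $\Lambda_h(m)\ge0$, and the actions in a *block*. A block is a fixed sequence of sweeps, with slots of at least $r$ rounds and total length $\ell\le(M+2)r|\Omega|$.

> **Algorithm 1: Guess-and-Audit, for player $i$**
>
> 1. *Guess.* Play each arm for one slot of $r$ rounds, obtaining estimates $\widehat\mu^i$. Select the first ordered edge $(p,q)$ with $\widehat\mu^i_p-\widehat\mu^i_q>\varepsilon$, or the first edge if none qualifies. Then run one slot of $r$ rounds for each plan. Play $p_i$ in the slot of the plan obtained by rounding $\widehat\mu^i$ to $\varepsilon\mathbb Z$, if there is one, and $q_i$ in all other slots. Adopt as $m(i)$ the plan whose slot had the largest average reward.
> 2. *Audit.* Run $\lfloor hL/\ell\rfloor$ blocks. If still trusting after block $\beta$ and $(\beta-M)\,\ell\,\Lambda_h(m(i))\ge L'$, commit to $S^\star(m(i))$.
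> 3. *Fallback.* Cycle through all arms, using fresh samples. After $k$ cycles, form intervals of radius $\sqrt{2\log(8MNk^2/\delta)/k}$. If not yet committed, commit when $K$ intervals lie above all the others.

## 4 Problem B: Reward Asymmetry

Observed actions carry bits without error, so a set of $s$ *reporters* can publish their estimates. In Problem B all $M$ players report simultaneously, using actions $1$ and $2$ as bits.

> **Algorithm 2: Pooled-Intervals with $s$ reporters**
>
> Start with $\mathcal D=\mathcal A$, $\widehat S=\emptyset$ and $\widetilde\mu=0$, and write $K'=K-|\widehat S|$. For $k=1,2,\dots$, while $0<K'<|\mathcal D|$:
>
> 1. Play each $a\in\mathcal D$ for $\lceil8\cdot4^k\log(16MNk^2/\delta)/s\rceil$ rounds, giving fresh means $\widehat\mu^i_a$.
> 2. For each $a\in\mathcal D$, each reporter announces the integer $z$ nearest to $2^k(\widehat\mu^i_a-\widetilde\mu_a)$, in a prefix-free code of length $O(\log(2+|z|))$. Add $2^{-k}$ times the average announcement to $\widetilde\mu_a$.
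> 3. Let $u\ge v$ be the $K'$-th and $(K'+1)$-th largest estimates in $\mathcal D$. Move arms with $\widetilde\mu_a>v+2^{1-k}$ to $\widehat S$, and discard arms with $\widetilde\mu_a<u-2^{1-k}$.
>
> Commit to $\widehat S$ if $K'=0$, and to $\widehat S\cup\mathcal D$ otherwise.

**Theorem 3 (Problem B, every confidence level).** *Algorithm 2 with $s=M$ is $\delta$-correct. If $\mu\in[0,1]^{\mathcal A}$ and $\Phi=\log_2(8/\Delta_{\min})$, then with probability at least $1-\delta$,*
$$\tau=O\Big(\frac{H_1}M\log\frac{N\Phi}\delta+H_1\log M\Big).$$

The exact constant comes from the following audit rule.

> **Algorithm 3: the Abstain rule**
>
> A block is one sweep with slots of $r$ rounds.
>
> 1. In slot $\omega$, player $j$ plays $X^{m(j)}_j(\omega)$ if it is trusting, and $X^0_j(\omega)$ otherwise.
> 2. (Problem B only.) Player $j$ also loses trust at the end of the sweep if the joint action differed from $X^{m(j)}$ in any slot.

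**Theorem 4 (Problem B, leading constant).** *Choose $w^m$ to maximize $\Gamma(\cdot,m)$ to within $\varepsilon$, and set $\Lambda_h(m)=\big(\sqrt{M\Gamma(w^m,m)}-\varepsilon\sqrt M\big)_+^2$. Then Guess-and-Audit with the Abstain rule attains $T^\star(\mu)/M$ at every instance.*

**Discussion.** These theorems answer the question in [1, Remark 20]. For a wrong plan to survive the audit, the noise must deceive all $M$ players at once, which takes $M$ times as much energy as deceiving one.

## 5 Problem C: Full Asymmetry

With hidden actions, step 2 of Algorithm 3 is unavailable. Abstention can still be detected. Suppose that only a coalition $F$ follows the schedule $X^m$. The other players then act independently of $X^m$, so the rewards lack the variation that the plan attributes to them. To conceal this, the noise must reproduce that variation for every member of $F$. Doing so costs energy $|F|V_F$ per round, whatever the true instance is.

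**Theorem 5 (Problem C, leading constant).** *Let $D=\max\{\Psi,\Gamma\}$. Choose $w^m$ to maximize $D(\cdot,m)$ to within $\varepsilon$, and set $\Lambda_h(m)=\big(\sqrt{D(w^m,m)}-\varepsilon\sqrt M\big)_+^2$. Then in Problem C, Guess-and-Audit with the Abstain rule attains $\min\{T_{\mathrm C}(\mu),T^\star(\mu)\}$ at every instance.*

This is optimal when all players are pivotal. If $A$ divides $K$, however, most players may have no influence under the plan, and their abstention is invisible. Such players can instead steer the team toward an arm at which the plan appears to be wrong. When $g$ of them choose the same arm, the error there is amplified by a factor exponential in $g$.

Let $M'=M-10\log_2M-15$, and suppose that $M'>1$. For a plan $m$, let $w^\circ$ maximize $\Gamma(\cdot,m)$. Let $e^m$ be the allocation that picks a uniform player $j$, and then a uniform end of a fixed $j$-edge attaining $d_j(m)$. Choose
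$$w^m\ge(1-2/M)\,w^\circ+e^m/M$$
coordinatewise, and put $\kappa_m=\sqrt{\Gamma(w^m,m)}/M$. Set $\Lambda_h(m)=M'/T^\star(m)$ if $\varepsilon\le\kappa_m$, and $\Lambda_h(m)=0$ otherwise.

> **Algorithm 4: the Echo rule, for player $j$ (trusting or not)**
>
> A block has three sweeps, with slot lengths $r$, $Mr$ and $r$.
>
> 1. *Beacon.* Play $X^{m(j)}_j$. Let $\tilde m$ be a plan minimizing $\|y^j-x^{\tilde m}\|$.
> 2. *Probe.* Play $X^{\tilde m}_j$. Form the list $U_j=\{b\in\mathcal A:\|(y^j-x^{\tilde m})\mathbf 1\{X^{\tilde m}=b\}\|>\kappa_{\tilde m}\}$.
> 3. *Echo.* In slot $\omega$, play $b_j$ for the first arm $b\in R(\omega)\cap U_j$. If there is none, play $X^{\tilde m}_j(\omega)$.

**Theorem 6 (Problem C, linear speedup).** *If $M'>1$, Guess-and-Audit with the Echo rule attains $T^\star(\mu)/M'$ at every instance.*

We can also run Algorithm 2 in Problem C by sending its bits along influential edges. Let $d_{(s)}$ be the $s$-th largest influence. Note that $d_{(1)}\ge(\max_a\mu_a-\min_a\mu_a)/M$.

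**Theorem 7 (Problem C, every confidence level).** *For each $s\in[M]$ there is a $\delta$-correct algorithm with the following guarantee. If $\mu\in[0,1]^{\mathcal A}$ and $d_{(s)}>0$, then with probability at least $1-\delta$,*
$$\tau=O\left(\Big(\frac{H_1}s+\frac{MN\Phi\log M}{d_{(s)}^2}\Big)\log\frac{N\Phi}{\delta\,d_{(s)}}\right).$$

**Discussion.** The algorithm of [1] for Problem C samples all arms equally, so its running time scales with $N/\Delta_{\min}^2$ rather than the stated $H_1$. Theorems 5–7 recover adaptive allocation, as asked in [1, Remark 13].

Theorems 5 and 6 are asymptotic. Since $\Omega$ is very large, so are their lower-order terms. Theorem 7 holds at every $\delta$, but its second term dominates unless the influences are large compared with the smallest gaps.

## 6 Unified Analysis and Optimality

### 6.1 A unified fixed-confidence guarantee

Theorems 4–6 reduce to two deterministic properties of an audit rule. Both concern plans $m$ with $\Lambda_h(m)>0$.

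- *Soundness.* Let the true instance $\lambda$, the players' plans and the noise be arbitrary. Suppose that a player with plan $m$ is trusting after block $\beta$, and that $S^\star(m)\ne S^\star(\lambda)$. Then all but at most $M$ of the first $\beta$ blocks have energy at least $\ell\Lambda_h(m)$.
- *Completeness.* Suppose that all players hold $m$, that the true instance $\mu$ satisfies $\|m-\mu\|_\infty\le3\varepsilon/4$, and that every slot-average noise is at most $\varepsilon/4$ in absolute value. Then nobody loses trust.

**Theorem 8 (Unified guarantee).** *With a sound and complete rule, Guess-and-Audit is $\delta$-correct. Suppose also that $\Lambda_h(m)\to\Lambda>0$ as $h\to\infty$, uniformly over plans with $\|m-\mu\|_\infty\le1/h$. Then it attains $1/\Lambda$ at $\mu$.*

### 6.2 Information-theoretic lower bounds

For the rest of this section the noise is standard Gaussian. Algorithms may use private and shared randomness. We regard the team as one policy whose observation is the vector of $M$ rewards, and write $N_a(t)$ for the number of plays of $a$ up to round $t$.

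**Lemma 9 (Transportation inequality, [7, Lemma 1]).** *Let $\nu,\nu'$ be bandit models whose observation laws $\nu_a,\nu'_a$ are mutually absolutely continuous. For a bounded stopping time $\sigma$ and an event $\mathcal E$ determined by time $\sigma$,*
$$\sum_a\mathbb E_\nu[N_a(\sigma)]\,\mathrm{KL}(\nu_a,\nu'_a)\ge\mathrm{kl}\big(\mathbb P_\nu(\mathcal E),\mathbb P_{\nu'}(\mathcal E)\big).$$
*Here $\mathrm{kl}$ is the binary relative entropy, which satisfies $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$.*

**Theorem 10 (Lower bounds).** *Let $\delta<1/2$. Every $\delta$-correct algorithm for Problem B or C satisfies*
$$\mathbb E_\mu[\tau]\ge\frac{T^\star(\mu)}M\log\frac1{2.4\delta}.$$
*In Problem C, if all players are pivotal for $\mu$, then*
$$\mathbb E_\mu[\tau]\ge T_{\mathrm C}(\mu)\log\frac1{2.4\delta}.$$

### 6.3 Optimality and the price of decentralization

Combining Theorems 4–6 with Theorem 10 gives the main result.

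**Corollary 11 (Optimal sample complexity).**

1. *In Problem B, one algorithm has $\mathbb E_\mu[\tau]/\log(1/\delta)\to T^\star(\mu)/M$ at every instance, and this is optimal.*
2. *In Problem C, one algorithm attains $T^\star(\mu)/\max\{1,M'\}$ at every instance. This is $\Theta(H_1/M)$ with universal constants, and is optimal up to a factor $1+O(\log M/M)$.*
3. *In Problem C, one algorithm has $\mathbb E_\mu[\tau]/\log(1/\delta)\to T_{\mathrm C}(\mu)$ at every instance where all players are pivotal, and this is optimal. If $A\nmid K$, this covers all instances.*

In the last case, the price of hiding the actions is exactly $MT_{\mathrm C}/T^\star$.

**Theorem 12 (Price of hidden actions).**

1. *If all players are pivotal, then $1\le MT_{\mathrm C}/T^\star\le1+O(1/(AM))$, with a universal constant.*
2. *Let $K=1$. The price equals $1$ on every instance if and only if $(M-1)\sqrt{A-1}\ge M$. For $A=2$, its supremum over instances is at least $M/(M-1)$.*

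For example, with five or more actions per player, a team with hidden actions finds the best arm as fast as a learner who sees all $M$ reward streams, to first order in $\log(1/\delta)$.

**Remark 13 (The earlier lower bound).** Theorem 17 of [1] asserts that $\mathbb E[\tau]\ge2H_1\log\frac1{2.4\delta}$ in all three problems. Since $T^\star\le4H_1$, this fails in Problem B whenever $M\ge3$. It also fails in Problem C, for example whenever $K=1$, $M\ge3$ and $A\ge4$. The argument in [1] counts only the divergence of one player's own rewards given the joint actions. But those actions depend on the teammates' rewards, and so carry further evidence.

## 7 Conclusions

Independent private rewards give a linear speedup in top-$K$ identification as $\delta\to0$, even when actions are hidden. When all players are pivotal, the remaining cost has an exact description. Every proper coalition must be able to verify that the rest of the team is still following the plan.

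**Future work.** When some player is not pivotal, our bounds can differ by a factor $1+O(\log M/M)$, and the exact constant is open. It would also be useful to reach $T_{\mathrm C}$ with moderate lower-order terms, and to treat the fixed-budget objective, which we have not addressed.

## References

[1] L. Xu, J. Nguyen, W. Chang. The price of decentralization in top-$K$ arm identification. arXiv:2608.22120, 2026.

[2] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[3] S. Bubeck, T. Wang, N. Viswanathan. Multiple identifications in multi-armed bandits. *ICML*, 2013.

[4] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.

[5] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[6] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.

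[7] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[8] W. Chang, M. Jafarnia-Jahromi, R. Jain. Online learning for cooperative multi-player multi-armed bandits. arXiv:2109.03818.

[9] W. Chang, Y. Lu. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210.

[10] R. Parada, C. Zhao, W. Chang. Coordinating the unknown Lipschitz constant in multiplayer bandits. arXiv:2608.10526.

[11] E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. arXiv:1809.08151.

[12] C. Shi, W. Xiong, C. Shen, J. Yang. Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization. *NeurIPS*, 2021.

[13] C. Shi, W. Xiong, C. Shen, J. Yang. Decentralized multi-player multi-armed bandits with no collision information. arXiv:2003.00162.

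[14] W. Huang, R. Combes, C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. arXiv:2103.13059.

[15] A. Pacchiano, P. Bartlett, M. Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. arXiv:2111.04873.

[16] C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction. arXiv:1904.03293.

[17] N. Karpov, Q. Zhang, Y. Zhou. Collaborative top distribution identifications with limited interaction. arXiv:2004.09454.

[18] A. Rangi, M. Franceschetti, S. Marano. Distributed Chernoff test: Optimal decision systems over networks. arXiv:1809.04587.

[19] Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

[20] H. Yamamoto, K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inform. Theory*, 1979.

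[21] P. Glynn, S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.

[22] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

[23] A. El Gamal, Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

## Appendix A: Related Works

**Single-agent pure exploration.** The constant $T^\star$ and the change-of-measure method come from [4–7]. Guessing at low confidence and then verifying appears in [19] and, for feedback coding, in [20]. The balance equation in the proof of Theorem 12 is known [5, 21].

**Distributed and cooperative pure exploration.** The works [16, 17] study speedup with few rounds of explicit communication. In the distributed Chernoff test [18], evidence adds across sensors because all of them must concur. Theorem 4 uses the same principle. All of these models have noiseless links.

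**Multi-player regret-minimization bandits.** Algorithm 2 combines known ideas: accept–reject elimination [3], sending statistics through actions [11], and sending only increments [12]. Deviation signals in Problem B are used in [1, 9], and [10] pools estimates in a continuous-action version of that problem. Sending bits through rewards, as in Theorem 7 and our guessing step, follows work on collision models without sensing [13–15].

**Positioning of our contribution.** The minimum over coalitions in (4) resembles a cut-set bound [23], and the set $R$ isolates one element by subsampling, in the manner of [22]. To our knowledge, the formula (4), the two audit rules for hidden actions, and linear speedup on every instance of Problem C are new.

## Appendix B: Proofs

### B.1 Proofs of Lemmas 1 and 2

For Lemma 1, take an edge $\{p,q\}$ owned by a player in $G$, with $p\in S^\star$ and $q\notin S^\star$. Consider the $A^g$ arms that agree with $p$ outside $G$. Any two of their means differ by at most $gd$, where $d=\max_{j\in G}d_j$. Comparing each such arm $a$ with $p$ or $q$ gives $\Delta_a\le gd$. Hence $H_1\ge A^g/(gd)^2$.

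For Lemma 2, condition on the past at the start of a slot. The variables $Z_i=\sqrt r\,\xi^i$ are independent and $1$-subgaussian. With $\theta=1-1/h$ and an independent standard normal $\zeta$,
$$\mathbb Ee^{\theta Z_i^2/2}=\mathbb Ee^{\sqrt\theta\,\zeta Z_i}\le\mathbb Ee^{\theta\zeta^2/2}=\sqrt h.$$
Multiply over players, iterate over slots, and apply Markov's inequality. $\square$

### B.2 Proofs of Theorems 3 and 7

*Noiseless announcements.* With probability at least $1-\delta/2$, the following holds in every phase $k$ for every active arm. The average of the reporters' means is within $2^{-k-1}$ of the truth, and each reporter's mean is within $\sqrt s\,2^{-k-1}$. Indeed, each of these $s+1\le2M$ conditions fails with probability at most $\delta/(8MNk^2)$.

On this event, $|\widetilde\mu_a-\mu_a|\le2^{-k}$ after step 2, and the same bound holds for order statistics within $\mathcal D$. By induction, every acceptance and rejection is correct. Also, arm $a$ leaves $\mathcal D$ once $2^{-k}<\Delta_a/4$. It is therefore active only in phases with $2^k\le8/\Delta_a$.

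For means in $[0,1]$, the number of active arm–phase pairs is at most
$$P=\sum_a\log_2(8/\Delta_a)\le\min\{3H_1,N\Phi\}.$$
Sampling takes $O(s^{-1}H_1\log(N\Phi/\delta)+P)$ rounds. Every announced integer has magnitude at most $\sqrt s/2+3$, so each reporter sends $O(P\log M)$ bits. This proves Theorem 3.

*Finding channels in Problem C.* Run stages $k=1,2,\dots$, with slots of $\lceil2\cdot4^k\log(32M^2Nk^2/\delta)\rceil$ rounds. First play each arm for one slot. Then give each line two slots, in which all players except its owner play the line's fixed coordinates.

If the owner's empirical range on the line exceeds $6\cdot2^{-k}$, it *opens* the line by playing its empirically best action and then its worst. Otherwise it plays the same action twice. Each player declares the line open if the first slot average exceeds the second by more than $2\cdot2^{-k}$. The search stops when $s$ players own open lines. The first $s$ such players become the reporters, each using its first open line.

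A stage has at most $2MN$ slots. So with probability at least $1-\delta/4$, all slot averages in every stage $k$ are accurate to $2^{-k}$. On this event, the two actions of an open line have a true difference above $4\cdot2^{-k}$, and all declarations are correct. Every player with $d_j>8\cdot2^{-k}$ opens a line. The search therefore ends at a common stage $k_0$ with $2^{k_0}\le16/d_{(s)}$.

*Sending bits.* Now run Algorithm 2, with the reporters taking turns. The $u$-th bit is sent by playing the two actions of the reporter's line in one order or the other, for $\lceil4^{k_0}\log(32Mu^2/\delta)\rceil$ rounds each. Each player decodes by comparing its two averages. Given no earlier failure, this bit is misread by someone with probability at most $\delta/(8u^2)$.

The total failure probability is thus at most $\delta$. Adding the cost of the search, the sampling and the $O(sN\Phi\log M)$ bits proves Theorem 7. $\square$

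### B.3 Proof of Theorem 8

*Correctness.* The audit has at most $h\sqrt L$ slots. By soundness, a wrong commitment during the audit requires total energy at least $L'$. By Lemma 2, this has probability at most $e^{-L}=\delta/2$.

All players start the fallback in the same predetermined round. Some fallback interval fails with probability at most $\sum_k\delta/(4k^2)<\delta/2$. Neither bound assumes that the guessing step succeeded.

*Stopping time.* Let $\mathcal G$ be the event that every slot-average noise in steps 1 and 2 is at most $\varepsilon/4$ in absolute value. Since $r\varepsilon^2\ge L^{1/4}$,
$$\mathbb P(\mathcal G^c)\le2M\big(N+|\Pi|+h\sqrt L\big)e^{-L^{1/4}/32}.$$
For small $\delta$, we have $h\ge\|\mu\|_\infty+1$, and all nonzero differences of means exceed $2\varepsilon$.

On $\mathcal G$, all players then select the first ordered edge with $\mu_p>\mu_q$. Such an edge exists because $\mu$ is not constant. Its owner's rounded estimate $m$ satisfies $\|m-\mu\|_\infty\le3\varepsilon/4$, so it is a plan. Only the owner has $p_i\ne q_i$. Hence the slot of $m$ has mean $\mu_p$, all other slots have mean $\mu_q$, and every player adopts $m$.

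By completeness, all players commit by round
$$(N+|\Pi|)r+(M+1)\ell+L'/\Lambda_h(m)=(1+o(1))L/\Lambda.$$
The audit lasts long enough for this because $h\to\infty$.

In the fallback, the radius is below $\Delta_{\min}/4$ after $O_\mu(L)$ cycles. At any later cycle $k$, some player is uncommitted with probability at most $2MNe^{-k\Delta_{\min}^2/32}$, whatever happened in steps 1 and 2. So $\mathcal G^c$ contributes $O_\mu(hL)\,\mathbb P(\mathcal G^c)=o(1)$ to $\mathbb E_\mu[\tau]$. $\square$

### B.4 Proofs of Theorems 4 and 5

We apply Theorem 8. The rates converge by the continuity noted in Section 2. Under the hypotheses of completeness, the team plays $X^m$ and $|y^j-x^m|\le\varepsilon$ pointwise, so nobody loses trust. It remains to prove soundness.

Let player $i$ have plan $m$ and be trusting after block $\beta$. Put $S=S^\star(m)\ne S^\star(\lambda)$ and $w=w^m$. Fix $p\in S$ and $q\notin S$ with $\lambda_p\le\lambda_q$. Here and in B.5, pivotality and all complexity measures refer to $(w,m)$. Independence refers to the uniform measure on $\Omega$.

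In a sweep, let $z(\omega)$ be the true mean of the arm actually played, and let $\xi^j=y^j-z$. The energy per round is $\sum_j\|\xi^j\|^2$. If all players in a set $\mathcal T$ pass, Minkowski's inequality gives
$$\sum_j\|\xi^j\|^2\ge\big(\sqrt Q-\varepsilon\sqrt M\big)_+^2,\qquad Q=\sum_{j\in\mathcal T}\|x^{m(j)}-z\|^2.\tag{5}$$

*Problem B.* Suppose that some player $j$ starts block $\beta$ without trust or with another plan. Its action is independent of the nonconstant variable $X^m_j$, so the two differ in some slot. Player $i$ would then lose trust.

Hence all players hold $m$ and pass the first $\beta-1$ blocks. In each of these blocks, $Q=\frac M2\sum_aw_a(m_a-\lambda_a)^2\ge M\Gamma$ by (1). With (5), this proves Theorem 4.

*Problem C.* In all but at most $M$ blocks, nobody loses trust. Fix such a block. Let $\mathcal T$ be the set of trusting players, and let $F\subseteq\mathcal T$ consist of those with plan $m$, so that $i\in F$. By (5), it suffices to show that $Q\ge\Psi$ and $Q\ge\Gamma$.

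If $F=[M]$, then $Q\ge M\Gamma$ as above, which gives both. Otherwise, the actions outside $F$ are jointly independent of $X^m$. Conditionally on them, $z$ is a function of $X^m_F$. Thus $\|x^m-z\|^2\ge V_F$, and $Q\ge|F|V_F\ge\Psi$.

To show that $Q\ge\Gamma$ when $F\ne[M]$, we distinguish three cases.

(a) *$F$ omits a pivotal player.* Then $Q\ge V_F\ge\Gamma$ by (3).

(b) *$F$ contains all pivotal players, and $\mathcal T=F$.* Put $G=[M]\setminus F$. For every $v\in[A]^G$, the arm $p^v=(p_F,v)$ lies in $S$ and the arm $q^v=(q_F,v)$ does not. The team plays $(X^m_F,X^0_G)$. Keep only the slots in which $(X^m,X^0_G)$ equals $(p^v,p_G)$ or $(q^v,q_G)$ for some $v$. By (1),
$$\|x^m-z\|^2\ge A^{-|G|}\sum_v\Big[\tfrac12w_{p^v}(m_{p^v}-\lambda_p)^2+\tfrac12w_{q^v}(m_{q^v}-\lambda_q)^2\Big]\ge\Gamma.$$

(c) *$F$ contains all pivotal players, and some $j\in\mathcal T$ has a plan $m'\ne m$.* Then $j$ is not pivotal, so $S$ and its complement each contain at least two arms. Applying (1) to two disjoint pairs gives $V_\emptyset\ge2\Gamma$. Since $X^m$ and $X^{m'}$ are independent,
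$$Q\ge\|x^m-z\|^2+\|x^{m'}-z\|^2\ge\tfrac12\|x^m-x^{m'}\|^2\ge\tfrac12V_\emptyset\ge\Gamma.$$
This proves Theorem 5. $\square$

### B.5 Proof of Theorem 6

We again apply Theorem 8, keeping the notation of B.4. Write $\kappa=\kappa_m=\sqrt\Gamma/M$ and $g_0=10\log_2M+8<M$. By the choice of $w$,
$$(1-2/M)/T^\star(m)\le\Gamma\le1/(2H_1).$$
So $\kappa_m$ is bounded away from zero for plans near $\mu$, and the rates converge to $M'/T^\star(\mu)$. For soundness and completeness we may assume that $\varepsilon\le\kappa$.

Each end of each edge used in $e^m$ has weight at least $1/(2M^2)$. By (3) and Lemma 1, if $G$ contains a pivotal player, then
$$V_{[M]\setminus G}\ge\frac{\max_{j\in G}d_j^2}{8M^2}\ge\frac{2^{|G|}\,\Gamma}{4M^4}.\tag{6}$$
Take $G=[M]$ and use independence, together with $2^M\ge2^{g_0}=256M^{10}$. For all plans $m'\ne m$, this gives
$$\|x^m-x^{m'}\|\ge\sqrt{V_\emptyset}\ge4M\sqrt\Gamma.\tag{7}$$

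*Completeness.* In the beacon, $\|y^j-x^m\|\le\varepsilon\le\kappa$, so every player decodes $m$ by (7). In the probe, the same bound makes all lists empty. The team therefore plays $X^m$ throughout, and everyone passes.

*Soundness.* Fix a block in which player $i$ passes all three sweeps. Let $E_1,E_2,E_3$ be the values of $\sum_j\|\xi^j\|^2$ in these sweeps. We claim that
$$E_1+ME_2+E_3\ge M(M-g_0)(1-3/M)\,\Gamma.\tag{8}$$
The energy per round of the block is the left side divided by $M+2$. Given (8), it is at least
$$(M-g_0)(1-7/M)/T^\star(m)\ge M'/T^\star(m),$$
as required.

We use one observation twice. Suppose that $\|y^j-x^m\|\ge2u$ in some sweep, where $u\ge2\kappa$. Since $i$ passes, $\|\xi^j-\xi^i\|=\|y^j-y^i\|\ge3u/2$. Thus $j\ne i$ and
$$\|\xi^i\|^2+\|\xi^j\|^2\ge u^2.\tag{9}$$

*Step 1: everyone decodes $m$.* If player $j$ decodes another plan, then $\|y^j-x^m\|\ge2M\sqrt\Gamma$ by (7). Then $E_1\ge M^2\Gamma$ by (9), and (8) holds. So assume that all players decode $m$. The team then plays $X^m$ in the probe.

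*Step 2: the lists are short.* If $|U_j|>4M^3$, then $\|y^j-x^m\|^2>4M\Gamma$ in the probe. Then $E_2\ge M\Gamma$ by (9), and (8) holds. So assume that $U=\bigcup_jU_j$ has at most $4M^4$ elements.

For each $b\in U$, the event $R\cap U=\{b\}$ is independent of $X^m$. Its measure is at least
$$\frac1{8M^4}\Big(1-\frac{|U|}{8M^4}\Big)\ge\frac1{16M^4}.$$

*Step 3: few players list a substantially wrong arm.* Define
$$\alpha_p=\min_{a\in S}\tfrac12w_a(m_a-\lambda_p)^2,\qquad\alpha_q=\min_{a\notin S}\tfrac12w_a(m_a-\lambda_q)^2.$$
By (1), $\alpha_p+\alpha_q\ge\Gamma$. Let $b\in\{p,q\}$ satisfy $\alpha_b\ge\kappa^2$. Put $G=\{j:b\in U_j\}$ and $F=[M]\setminus G$, and suppose that $|G|\ge g_0$.

In the echo slots with $R\cap U=\{b\}$, the team plays $(X^m_F,b_G)$. So in the echo sweep,
$$\|x^m-z\|^2\ge\frac{\Sigma}{16M^4},\qquad\Sigma=\frac12\sum_aw_a\big(m_a-\lambda_{(a_F,b_G)}\big)^2.$$
If $G$ contains a pivotal player, then $\Sigma\ge V_F\ge2^{|G|}\Gamma/(4M^4)$ by (6). Otherwise, all $A^{|G|}$ arms with $a_F=b_F$ lie on the same side of $S$ as $b$. Keeping only those arms gives $\Sigma\ge2^{|G|}\alpha_b\ge2^{|G|}\Gamma/M^2$.

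In both cases $\|x^m-z\|^2\ge4M^2\Gamma$. Since $i$ passes, $E_3\ge\|\xi^i\|^2\ge M^2\Gamma$, and (8) holds. So assume that every such $b$ is listed by fewer than $g_0$ players.

*Step 4: deceiving the other players takes energy.* For $b\in\{p,q\}$, write $\|f\|_b=\|f\,\mathbf 1\{X^m=b\}\|$. In the probe,
$$\|x^m-z\|_b^2=\tfrac12w_b(m_b-\lambda_b)^2\ge\alpha_b.$$
If $b\notin U_j$, it follows that $\|\xi^j\|_b\ge\sqrt{\alpha_b}-\kappa$. By Step 3 and the triangle inequality in $\mathbb R^2$,
$$E_2\ge(M-g_0)\sum_{b\in\{p,q\}}\big(\sqrt{\alpha_b}-\kappa\big)_+^2\ge(M-g_0)\big(\sqrt\Gamma-\sqrt2\,\kappa\big)^2\ge(M-g_0)(1-3/M)\Gamma.$$
This proves (8). $\square$

### B.6 Proof of Theorem 10

Assume that $\mathbb E_\mu[\tau]<\infty$, and put $n_a=\mathbb E_\mu[N_a(\tau)]$. For a player $i$, let
$$\mathcal E_t=\{\tau_i\le t,\ \widehat S_i=S^\star(\mu)\}.$$
This event is determined by time $\tau\wedge t$, and $\lim_t\mathbb P_\mu(\mathcal E_t)\ge1-\delta$.

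*The whole team.* For any alternative $\lambda$, we have $\mathbb P_\lambda(\mathcal E_t)\le\delta$. The reward vectors at arm $a$ have divergence $M(\mu_a-\lambda_a)^2/2$. Apply Lemma 9 at $\tau\wedge t$, let $t\to\infty$, and take the infimum over $\lambda$. This gives $M\Gamma(n,\mu)\ge\log\frac1{2.4\delta}$. The first claim follows by homogeneity, since $\sum_an_a=\mathbb E_\mu[\tau]$.

*A proper coalition.* Now consider Problem C with all players pivotal. Fix $\emptyset\ne F\subsetneq[M]$, a player $i\in F$, and a vector of the form $\lambda_a=f(a_F)$.

Some player outside $F$ owns an edge with $p\in S^\star(\mu)$ and $q\notin S^\star(\mu)$. On this edge $\lambda_p=\lambda_q$. So $\lambda$ is a limit of vectors with distinct entries that rank $q$ above $p$, and all of these are alternatives. For fixed $t$, the probability of $\mathcal E_t$ is continuous in the means, by Pinsker's inequality. Hence $\mathbb P_\lambda(\mathcal E_t)\le\delta$.

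Let $\nu'$ be the auxiliary model in which the players in $F$ receive rewards with means $\lambda$, while the others receive rewards with means $\mu$. Under both $\nu'$ and $\lambda$, the reward laws of $F$ depend only on the actions of $F$. Those actions in turn depend only on the random seeds and the past rewards of $F$. The joint history of $F$ therefore has the same law in the two models, and $\mathbb P_{\nu'}(\mathcal E_t)\le\delta$.

The divergence between $\mu$ and $\nu'$ at arm $a$ is $|F|(\mu_a-f(a_F))^2/2$. Apply Lemma 9, let $t\to\infty$, and minimize over $f$. This gives $|F|V_F(n,\mu)\ge\log\frac1{2.4\delta}$.

The same vector $n$ serves for every $F$. Hence $\Psi(n,\mu)\ge\log\frac1{2.4\delta}$, and homogeneity finishes the proof. $\square$

### B.7 Proof of Theorem 12

By homogeneity, $T_{\mathrm C}$ is the least total mass of a vector $n\ge0$ with $\Psi(n)\ge1$. Likewise, $T^\star$ is the least total mass with $\Gamma(n)\ge1$. We will use the inequality $(M-g)(g+1)\ge M$ for $0\le g<M$.

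*Part 1.* Take $n^\circ$ of mass $T^\star/M$ with $\Gamma(n^\circ)=1/M$. Since all players are pivotal, $V_F(n^\circ)\ge1/M$ for every proper $F$.

Order the players so that $d_1\le\dots\le d_M$. Lemma 1, applied to the first $k$ players, gives $d_k^2\ge A^k/(k^2H_1)$. For each $k$, add mass $4k(k+1)/(M^2d_k^2)$ to both ends of a $k$-edge attaining $d_k$. Call the resulting vector $n$.

If $F$ omits $g\ge1$ players, it omits some player $k\ge g$. By (3) and superadditivity,
$$|F|V_F(n)\ge(M-g)\Big(\frac1M+\frac{g(g+1)}{M^2}\Big)\ge1.$$
So $\Psi(n)\ge1$. The added mass is at most
$$\frac{8H_1}{M^2}\sum_{k\ge1}k^3(k+1)A^{-k}=O\Big(\frac{T^\star}{AM^2}\Big).$$

*Part 2, sufficiency.* Let $K=1$, and denote the best arm by $*$. Let $n$ minimize the total mass subject to $\Gamma(n)\ge1$, that is,
$$1/n_*+1/n_a\le\Delta_a^2/2\qquad(a\ne*).$$
All these constraints are tight. Eliminating the $n_a$ and differentiating in $n_*$ gives the balance equation $\sum_{a\ne*}n_a^2=n_*^2$.

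Let $F$ omit $g$ players, where $1\le g<M$. The sums below run over the $k=A^g-1$ arms $a\ne*$ that agree with $*$ on $F$. Put $x=\sum n_a/n_*$. The balance equation gives $x\le\sqrt k$. By Cauchy–Schwarz and tightness,
$$V_F(n)\ge\frac12\Big[\sum n_a\Delta_a^2-\frac{(\sum n_a\Delta_a)^2}{n_*(1+x)}\Big]\ge\frac{\sum n_a\Delta_a^2}{2(1+x)}=\frac{k+x}{1+x}\ge\sqrt k.$$
Thus $\Psi(n)\ge M$, and so $T_{\mathrm C}=T^\star/M$, provided that $(M-g)\sqrt{A^g-1}\ge M$ for all $1\le g<M$.

For $g=1$ this is the hypothesis, which forces $A\ge3$. For $g\ge2$ we have $A^g-1\ge(g+1)^2$, which suffices, unless $(A,g)=(3,2)$. In that case the hypothesis forces $M\ge4$, and then $(M-2)\sqrt8\ge M$.

*Part 2, necessity.* Put $k=A-1$, and suppose that $(M-1)\sqrt k<M$. On one $M$-line, give one arm mean $1$ and the other $k$ arms mean $0$. Give all remaining arms mean $-Z$. The remaining arms need vanishing mass as $Z\to\infty$, so $T^\star\to2(1+\sqrt k)^2$.

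Let $\Psi(n)\ge1$. Let $x$ be the mass of the best arm, and $W$ the total mass of the zero arms. The constraints from the whole team and from $F=[M-1]$ imply
$$\frac1x+\frac kW\le\frac M2,\qquad\frac1x+\frac1W\le\frac{M-1}2.$$
Under the first constraint alone, the minimum of $x+W$ is $2(1+\sqrt k)^2/M$. It is attained only at $x=2(1+\sqrt k)/M$ and $W=\sqrt k\,x$. At that point $1/x+1/W=M/(2\sqrt k)$, which violates the second constraint.

So $T_{\mathrm C}$ exceeds $2(1+\sqrt k)^2/M$ by a margin independent of $Z$, and the price exceeds $1$ for large $Z$. Finally, if $A=2$, the second constraint gives $T_{\mathrm C}\ge8/(M-1)$, while $T^\star\to8$. $\square$
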